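# Constant Vaccination Can Produce Arbitrary Dynamics and Arbitrary Prevalence Ratios in a Nonlocal Epidemic Model with Age and Space Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-independent vaccination by centers and age classes in the nonlocal SVIR model of Azmi and Schlosser on a planar domain. The coefficients are spatially homogeneous, contacts do not depend on age, all compartments diffuse alike, births balance deaths, and the disease is not lethal. Fix any transmission number $\mathcal R>1$, inward-pointing vector fields $f_1,\dots,f_k$ on a cube, positive numbers $b_1,\dots,b_k$, and $\varepsilon>0$. Suppose that the contact range, the duration of vaccine protection and the infectious period are sufficiently short, chosen in this order, and that protection is nearly perfect. We construct vaccination programmes $u_1\le\dots\le u_k\le(1+\varepsilon)u_1$ such that, under $u_i$, every outbreak of normalized population size converges to an invariant manifold carrying a $C^1$-small perturbation of $f_i$. Its long-term prevalence is proportional to $b_i$, up to a factor $1\pm\varepsilon$. Thus a slight increase in vaccination can replace a globally attracting equilibrium by a chaotic attractor and multiply prevalence by any prescribed factor. The programmes use large vaccination rates and keep the disease close to elimination, and the resulting dynamics is slow.

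***Key words:*** epidemic models, vaccination, nonlocal operator, age-structured models, invariant manifolds

***MSC:*** 35Q92, 92D30, 37L25, 35K57

## 1 Introduction

The classical SIR equations with births give a simple picture of permanent vaccination. The disease either disappears or settles at a unique endemic level, and this level falls when the vaccination rate rises. Real policies, however, depend on age and location, and infections pass between people of different ages in different places.

Azmi and Schlosser [4] proposed a control framework that contains these features. Their vaccination rates have the form
$$u(t,a,x)=\sum_{i,j}u_{ij}(t)\,\mathbf 1_{\Omega_i}(x)\,\mathbf 1_{[a_{j-1},a_j]}(a),\tag{1}$$
with finitely many disjoint centers $\Omega_i$ and age classes $[a_{j-1},a_j]$. They minimize a weighted sum of the squared $L^2$ norms of the infectious density and of $u$ over a finite horizon. They close by asking about infinite horizons and stabilization.

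Both problems depend on a more basic question: what does the epidemic do in the long run when a control of the form (1) is held constant, and how does this change when the control is increased? We show that, in a suitable parameter regime, both parts of the classical picture fail completely. The dynamics and the relative prevalence can be prescribed along an increasing sequence of controls, although vaccination is the only spatially varying coefficient.

### 1.1 The State Model

Let $\mathcal I=(0,a_{\max})$ be a bounded age interval and put $\mathcal D=\partial_a-\sigma(a)\Delta+\mu(a)$. We consider the SVIR model of [4] with a common diffusion coefficient and without disease-induced deaths:
$$\begin{aligned}
(\partial_t+\mathcal D)S&=cV-(u+\Lambda)S,\\
(\partial_t+\mathcal D)V&=uS-(c+\phi_1\Lambda)V,\\
(\partial_t+\mathcal D)I&=\Lambda(S+\phi_1V+\phi_2R)-\gamma I,\\
(\partial_t+\mathcal D)R&=\gamma I-\phi_2\Lambda R.
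\end{aligned}\tag{SVIR}$$
Here $c$ is the waning rate, $\gamma$ the recovery rate, and $\phi_1,\phi_2$ are residual susceptibilities. Neumann conditions hold on $\partial\Omega$. With $N=S+V+I+R$, we impose $S=\int_{\mathcal I}\beta N\,da$ and $V=I=R=0$ at $a=0$. The force of infection is
$$\Lambda=\gamma KI,\qquad (KI)(x)=\mathcal R\int_{\mathcal I}\int_\Omega\lambda_\ell(x-x')I(a',x')\,dx'\,da',\qquad \lambda_\ell=\ell^{-2}\lambda(\cdot/\ell).$$

**Assumption 1.1.**

1. $\Omega\subset\mathbb R^2$ is bounded, smooth and connected. The function $\sigma\in C^1(\overline{\mathcal I})$ is positive, and $\mu,\beta\in C(\overline{\mathcal I})$ are nonnegative.
2. $\int_{\mathcal I}\beta(a)\exp(-\int_0^a\mu)\,da=1$.
3. $\mathcal R>1$. The function $\lambda$ is continuous, radial, positive on the open unit disc, zero elsewhere, and has integral one.

The tent-shaped profile used in the experiments of [4] is an example of such a $\lambda$.

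Let $N^*(a)$ be the multiple of $\exp(-\int_0^a\mu)$ with integral one. The total population solves a linear equation that conserves $\iint\mathfrak vN$, where $\mathfrak v(a)=N^*(a)^{-1}\int_a^{a_{\max}}\beta N^*$. We normalize the population size by working in the invariant hyperplane
$$\mathcal H_1=\Big\{(S,V,I,R)\in L^2(\mathcal I\times\Omega)^4:\ \iint\mathfrak v\,(N-N^*)=0\Big\}.$$
There $N\to N^*$ exponentially. For the spatial mean this is the Sharpe–Lotka theorem [23]. For the other Neumann modes it holds because their renewal kernels have mass uniformly less than one.

The system is a semilinear evolution equation with a bounded bilinear nonlinearity, so it is locally well posed, as in [4, Sec. 2]. For given $\Lambda\ge0$ it is linear and cooperative. Replacing $\Lambda$ by its positive part therefore shows that nonnegative data give nonnegative solutions. These are bounded by $N$ and hence global.

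An *outbreak* is a nonnegative solution in $\mathcal H_1$ with $I(t)\ne0$ for all $t$. A *programme* is a control (1) with constant coefficients $u_{ij}\ge0$. A $C^1$ vector field $f$ on $Q=[1,2]^d$ is *inward* if its $j$th component is positive where $\xi_j=1$ and negative where $\xi_j=2$, for each $j$.

**Definition 1.2.** A programme *generates* an inward field $g$ if there are $\tau>0$ and a $C^1$ embedding $\Theta:Q\to\mathcal H_1$ with the following properties.

1. If $\dot\xi=g(\xi)$ in $Q$, then $t\mapsto\Theta(\xi(\tau t))$ solves (SVIR). If $\xi$ is defined on all of $\mathbb R$, this solution is an outbreak.
2. Every outbreak converges exponentially to one of the solutions $\Theta(\xi(\tau t))$, defined for large $t$.
3. $\Theta$ maps asymptotically stable compact invariant sets of $g$ to asymptotically stable sets in $\mathcal H_1$.

**Theorem 1.3.** Let Assumption 1.1 hold. Let $f_1,\dots,f_k$ be inward fields on $Q$, and let $b_1,\dots,b_k,\varepsilon>0$. For every sufficiently small $\ell$, every $c\ge c_0(\ell)$ and every $\gamma\ge\gamma_0(\ell,c)$, there are programmes
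$$u_1\le u_2\le\dots\le u_k\le(1+\varepsilon)u_1$$
with common centers and age classes, and constants $C_1,C_2>0$, such that the following holds for all $\phi_1,\phi_2\in[0,\gamma^{-10}]$ and all $i$.

1. The programme $u_i$ generates a field $g_i$ with $\|g_i-f_i\|_{C^1(Q)}<\varepsilon$.
2. Every outbreak under $u_i$ satisfies, for all large $t$,
$$\Big|\frac{\|I(t)\|_{L^1}}{C_1b_i}-1\Big|<\varepsilon,\qquad\Big|\frac{\|I(t)\|_{L^2}}{C_2b_i}-1\Big|<\varepsilon .$$

The first norm is the number of infectious individuals, and the second determines the infection cost in [4].

**Example 1.4.** By Definition 1.2, the endemic equilibria in $\mathcal H_1$ correspond exactly to the zeros of $g_i$. Taking $d=1$, we obtain any odd number of them.

Next take $d=3$ and $k=2$. Let $f_1$ be the linear contraction towards the center of $Q$, and let $f_2$ have a suspended Plykin attractor. Both behaviors persist under $C^1$-small perturbations. In the regime of Theorem 1.3, all outbreaks under $u_1$ converge to one equilibrium. Under the slightly larger programme $u_2$ there is a hyperbolic chaotic attractor, and every outbreak ends up with about $b_2/b_1$ times as many infectious individuals. This ratio is arbitrary.

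### 1.2 Related Works

Finite-horizon control with age and space structure is treated in [4, 24]. For the age-structured SIR model, Inaba [14] established the threshold theory. Age-dependent transmission can destabilize the endemic equilibrium or create periodic solutions [3, 16, 21], and it can produce several endemic equilibria [9]. Chaos related to vaccination has been observed numerically with behavioral feedback [5] and with time-dependent campaigns [11].

Vaccination is known to have adverse effects when it moves infections to more vulnerable ages [1] or releases a competing strain [18]. Our mechanism is a spatial counterpart of strain replacement, but it involves one strain and raises the total number of cases.

The realization of arbitrary dynamics goes back to Smale [20] for competitive systems. Poláčik [19] and Vakulenko [22] developed it for parabolic equations, and we follow their general strategy of reducing to an invariant manifold. Related results for Lotka–Volterra and replicator equations are in [2, 15]. We need a version that is globally attracting and stable under perturbation, and prove it in Section 2. It uses ridge approximation as in neural networks [10, 22] and Hofbauer's ratio coordinates [13]. Nearly neutral competition between pathogens was reduced to replicator equations in [17].

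To our knowledge, neither conclusion of Theorem 1.3 has previously been obtained with a constant vaccination rate as the only designed function.

### 1.3 Organization of the Paper

Our programmes leave finitely many pockets of low coverage, each almost exactly at the epidemic threshold. The pockets exchange few infections but compete for the same diffusing population. Section 2 shows that the corresponding ordinary differential equations are universal. Section 3 constructs pockets and programmes with the required coefficients. Section 4 proves that every outbreak follows these equations.

### 1.4 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mathcal I\times\Omega)$. On this space $K$ is symmetric and compact, and it is bounded into $L^\infty$. As an operator, $\mathcal D$ carries Neumann conditions and the value zero at $a=0$. Then $-\mathcal D$ generates a positive contraction semigroup. The componentwise product is denoted by $\circ$. "Ultimately" means "for all sufficiently large $t$", and $C$ is a generic positive constant.

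## 2 A Universal Class of Competition Equations

### 2.1 Invariant Graphs

Let $\mathcal X$ be a Hilbert space. A system for $(z,p)\in\mathbb R^n\times\mathcal X$ has an *attracting graph on a set* $\mathcal U$ if it coincides near $\mathcal U$ with a system that has an invariant $C^1$ graph $p=h(z)$, and whose solutions starting in $\mathcal U$ satisfy
$$|z(t)-\bar z(t)|+\|p(t)-h(\bar z(t))\|\le Ce^{-\omega t}\|p(0)-h(z(0))\|\tag{2}$$
for some solution $(\bar z,h(\bar z))$. Here $C,\omega>0$ are fixed. The equation for $\bar z$ is the *reduced equation*.

In this situation, solutions that stay in $\mathcal U$ converge exponentially to solutions on the graph. Moreover, an asymptotically stable compact invariant set of the reduced equation lifts to an asymptotically stable set, provided that the lift lies in the interior of $\mathcal U$.

We use two standard results.

**Lemma 2.1** ([8, 12]). Consider a smooth finite-dimensional system $\dot z=\nu F(z,p)$, $\dot p=F'(z,p,\nu)$. Let $h_0$ be smooth near a compact box $\mathcal K$. Suppose that $F'(z,h_0(z),0)=0$ and that all eigenvalues of $D_pF'(z,h_0(z),0)$ have negative real part.

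Then there is a tube $\mathcal U=\{z\in\mathcal K,\ |p-h_0(z)|\le r_0\}$ with the following property. Given $\delta>0$, for every sufficiently small $\nu>0$, each system sufficiently $C^1$-close to this one has an attracting graph on $\mathcal U$. The function $h$ is $\delta$-close to $h_0$ in $C^1(\mathcal K)$, and the reduced field divided by $\nu$ is $\delta$-close to $F(\cdot,h_0)$ in $C^1(\mathcal K)$.

**Lemma 2.2** ([6, 7]). Let $\mathcal T$ generate a $C_0$-semigroup on $\mathcal X$ with $\|e^{t\mathcal T}\|\le C_0e^{-2\omega t}$. Let $F,F'$ be bounded together with their first two derivatives. For small $\nu>0$, the system
$$\dot z=\nu F(z,p),\qquad\dot p=\mathcal Tp+\nu F'(z,p)$$
has an invariant $C^1$ graph that contains all equilibria, with $\|h\|_{C^1}\le C\nu$. All solutions satisfy (2) with constant $2C_0$. The point $\bar z(0)$ depends continuously on the initial data, and $|\bar z(0)-z(0)|\le C\nu\|p(0)-h(z(0))\|$. The threshold for $\nu$ and the constant $C$ depend only on $C_0$, $\omega$ and the bounds on $F,F'$.

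The uniformity comes from the Lyapunov–Perron equations for the graph and for the asymptotic phase. They are contractions with constant $O(\nu)$ in the norm $\sup e^{\omega t}\|\cdot\|$, on $t\le0$ and $t\ge0$ respectively.

### 2.2 A Single Vector Field

**Lemma 2.3.** Let $f$ be inward and $\varepsilon>0$. There are a field $F(X)=L^0X-X\circ M^0X$ in variables $X=(\xi,p)$, a number $\delta_1>0$, and compact subsets $\mathcal U'$, $\mathcal U$, $\mathcal K$ of the open positive orthant, each in the interior of the next and with $\mathcal K$ a box, such that:

1. $L^0$ is symmetric and tridiagonal with nonnegative off-diagonal entries, and $X\cdot M^0X\ge\delta_1|X|^2$ for $X\ge0$.
2. Every field $\delta_1$-close to $F$ in $C^1(\mathcal K)$ has an attracting graph on $\mathcal U$, whose part over $Q$ lies in the interior of $\mathcal U$. Its reduced field is a positive multiple of an inward field $g$ with $\|g-f\|_{C^1(Q)}<\varepsilon$.
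3. The set $\mathcal U'$ lies over the interior of $Q$. Every positive solution of $\dot X=F(X)+e(t)$ with $-\delta_1X_j\le e_j\le\delta_1$ ultimately stays in $\mathcal U'$.

*Proof.* There are $\delta_0>0$ and $\Gamma^0\in C^1_c([0,\infty)^d,\mathbb R^d)$ with $f=\xi\circ(\Gamma^0-\xi)$ on $Q$ and
$$\begin{aligned}\Gamma^0_j&\le\xi_j-2\delta_0&&\text{if }\xi_j\ge2-\delta_0,\\ \Gamma^0_j&\ge\xi_j+2\delta_0&&\text{if }\xi_j\le1+\delta_0\text{ and }\xi\in[0,2]^d.\end{aligned}\tag{3}$$
Indeed, these inequalities hold near $Q$ for any $C^1$ extension when $\delta_0$ is small. They are preserved by gluing first to the constant $3/2$ and then, outside $[0,2]^d$, to zero.

Let $\Phi(t)=(\sqrt{t^2+4}-t)/2$, the positive root of $Y(Y+t)=1$. We claim that $\Gamma^0$ can be approximated, uniformly on the orthant together with its first derivatives, by finite sums
$$\Gamma=\sum_l\Gamma^l\,\Phi(\mathfrak a_l(\xi)),\qquad\Gamma^l\in\mathbb R^d,$$
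where the $\mathfrak a_l$ are affine functions with positive slopes.

The function $\Phi(t+1)-2\Phi(t)+\Phi(t-1)$ is positive and integrable, and has bounded derivatives. Riemann sums of convolutions with its dilates approximate any function in $C_c^\infty(\mathbb R)$ in the uniform $C^1$ norm. Hence they approximate $e^{-t}$ on $[0,\infty)$. Our sums therefore approximate every monomial in the variables $e^{-\xi_j}$ with all exponents positive. Applying the $C^1$ Weierstrass theorem in these variables to $e^{\xi_1+\dots+\xi_d}\Gamma^0$ proves the claim.

Fix such a $\Gamma$ that satisfies (3) with margin $\delta_0$ in place of $2\delta_0$, and for which $\xi\circ(\Gamma-\xi)$ is $\varepsilon/2$-close to $f$ in $C^1(Q)$. Define $F$ by
$$\dot\xi=\nu\,\xi\circ\Big(\sum_l\Gamma^lY_l-\xi\Big),\qquad\dot Y_l=H_l-Y_l\big(Y_l+\mathfrak a_l(\xi)\big),\qquad\dot H_l=(1-H_l)(H_l+Y_l).$$
List each $H_l$ directly after $Y_l$. Then assertion 1 holds for small $\nu$, because the only quadratic terms of unfavorable sign are $O(\nu|\xi||Y|)$.

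The fast variables have the equilibrium $Y_l=\Phi(\mathfrak a_l)$, $H_l=1$. Its Jacobian is triangular, with eigenvalues $-\sqrt{\mathfrak a_l^2+4}$ and $-1-Y_l$. Lemma 2.1, on a cube slightly larger than $Q$, gives assertion 2 with a tube $\mathcal U$ independent of $\nu$.

For assertion 3, take $\delta_1\le\nu\delta_0/4$. The last equation gives $\limsup|H_l-1|\le\delta_1$. Then first $Y$ and next $\xi$ are ultimately bounded, by constants independent of $\nu$. Thus $\dot\xi=O(\nu)$. Since
$$1-Y(Y+t)=-\big(Y-\Phi(t)\big)\big(Y+1/\Phi(t)\big),$$
we ultimately have $Y_l=\Phi(\mathfrak a_l(\xi))+O(\nu)$. The first inequality in (3) now drives $\xi$ into $[0,2-\delta_0]^d$. The second, together with $e_j\ge-\delta_1\xi_j$, drives it into $[1+\delta_0,2-\delta_0]^d$. Let $\mathcal U'$ be the tube of half the width over this cube. ∎

### 2.3 Several Vector Fields

Apply Lemma 2.3 to each $f_i$. Form $k$ consecutive groups of indices, $n$ indices in total. Group $i$ consists of one new index, its *leader*, followed by the indices of the $i$th system. From now on $L^0$ and $M^0$ denote the resulting block diagonal matrices, with zero rows and columns at the leaders.

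Put $r_i=2(k+1-i)$. Choose $\alpha_j\in(0,\frac12]$ proportional to $r_i/b_i$ for $j$ in group $i$. Let $T_{jl}=\alpha_j/\alpha_l$ if $|j-l|=1$ and $T_{jl}=0$ otherwise. Let $\Pi_i$ be the coordinate projection onto the indices outside group $i$. For $\kappa,\eta>0$ define
$$L^{(i)}=r_i\,\mathrm{Id}-\Pi_i+\eta(L^0+\kappa^2T),\qquad A_{jl}=1+\frac\eta\kappa M^0_{jl},\qquad G^{(i)}(z)=L^{(i)}z-z\circ Az.\tag{4}$$
Only the diagonal of $L^{(i)}$ depends on $i$, and each diagonal entry decreases with $i$.

**Theorem 2.4.** For every sufficiently small $\kappa$ and then every sufficiently small $\eta$, there are $\delta>0$ and a compact set $\mathcal C\subset(0,\infty)^n$ with the following property. Let $\tilde G$ be a $C^1$ field on a ball of radius at least $5k$ about the origin, with
$$\tilde G(0)=0,\qquad|\tilde G-G^{(i)}|+|D\tilde G-DG^{(i)}|\le\delta(1+|z|^2).\tag{5}$$
Then there are an inward field $g_i$, $\varepsilon$-close to $f_i$ in $C^1(Q)$, and a $C^1$ embedding $\Theta_0:Q\to\{|z|<5k\}$ that carries a positive multiple of $g_i$ to $\tilde G$. Moreover:

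1. Complete orbits in $\Theta_0(Q)$ lie in $\mathcal C$, and $\Theta_0$ preserves asymptotic stability of compact invariant sets.
2. Every nonzero solution that stays in the ball and ultimately satisfies $\min_jz_j\ge-\sqrt\delta$ converges exponentially to a solution in $\Theta_0(Q)$. Ultimately $|z-r_i\mathbf e_i|\le C\kappa$, where $\mathbf e_i$ is the unit vector of the $i$th leader and $C$ is independent of $\kappa$, $\eta$ and $\tilde G$.

*Proof.* Write $r=r_i\ge2$. Let $w$ be the coordinate of the $i$th leader, let $z'=\Pi_iz$, and put $\Sigma=\sum_jz_j$. For the remaining indices set $X_j=rz_j/(\kappa w)$. For the field $G^{(i)}$, the terms of order one cancel in these ratios:
$$\frac{\dot X_j}\eta=(L^0X)_j-\frac wrX_j(M^0X)_j+\frac{\kappa r}w(Tz)_j-\frac{\kappa^2}wX_j\,(\mathbf e_i\cdot Tz).\tag{6}$$
In this proof the constants in $O(\eta)$ may depend on $\kappa$.

*Step 1: the manifold.* On bounded sets,
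$$\dot w=w(r-\Sigma)+O(\eta),\qquad\dot z'=z'(r-1-\Sigma)+O(\eta).$$
For $\eta=0$ the equilibria $z'=0$, $\Sigma=r$ form a graph over $X$, with normal eigenvalues $-r$ and $-1$. On this graph the right-hand side of (6) is $F(X)+O(\kappa)$ in $C^1(\mathcal K)$.

Apply Lemma 2.1 with $\nu=\eta$, and then Lemma 2.3(2) to the reduced field. For small $\delta$, the composition of the two graphs gives $\Theta_0$, the field $g_i$, and the assertion on stability.

*Step 2: positivity.* The matrix $L^{(i)}$ is irreducible with nonnegative off-diagonal entries. Hence the time-one map of $G^{(i)}$ sends $\{z\ge0,\ \frac12\le\Sigma\le2r\}$ into the open orthant. For small $\delta$, the time-one map of $\tilde G$ therefore sends
$$\mathcal C_\delta=\{\min\nolimits_jz_j\ge-\sqrt\delta,\ \tfrac12\le\Sigma\le2r\}$$
into a fixed compact subset $\mathcal C$ of the open orthant.

On $\Theta_0(Q)$ the coordinates of group $i$ are positive and $\Sigma$ is close to $r$. The sum $\Sigma^-$ of the negative parts of the other coordinates satisfies $\dot\Sigma^-\le-\frac12\Sigma^-+C\delta$. Thus complete orbits lie in $\mathcal C_\delta$, and hence in $\mathcal C$.

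*Step 3: global attraction.* Take a solution as in assertion 2. The origin is a source, uniformly in $\eta$ and $\tilde G$, so $|z|$ ultimately exceeds a fixed positive number. Up to errors $O(\eta+\sqrt\delta)(1+\Sigma^2)$, the derivative $\dot\Sigma$ lies between $\Sigma(r-1-\Sigma)$ and $\Sigma(r-\Sigma)$. The solution therefore ultimately stays in $\mathcal C_\delta$, and hence in $\mathcal C$. There $|\tilde G_j-G_j^{(i)}|\le\eta^2z_j$ if $\delta$ is small.

The share $\varpi$ of group $i$ in $\Sigma$ now satisfies $\dot\varpi\ge\varpi(1-\varpi-O(\eta))$. Ultimately, therefore,
$$z'=O(\eta),\qquad\Sigma=r+O(\eta),\qquad\frac wr=\frac{1+O(\eta)}{1+\kappa|X|_1/r}.$$
Summing (6) and using Lemma 2.3(1), we obtain
$$\frac1\eta\frac d{dt}|X|_1\le C(1+|X|_1)-\frac{|X|_1^2}{C(1+\kappa|X|_1)},$$
with $C$ independent of $\kappa$. For small $\kappa$, this ultimately bounds $X$ independently of $\kappa$, which gives $|z-r\mathbf e_i|\le C\kappa$.

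It also gives $\dot X=\eta(F(X)+e)$ with $-C\kappa X_j\le e_j\le C\kappa$. By Lemma 2.3(3), $X$ ultimately stays in $\mathcal U'$. The solution is then in the tube of the first graph of Step 1, and its asymptotic phase is ultimately in the tube of the second. Two applications of (2) complete the proof. ∎

## 3 Construction of the Vaccination Programmes

Parameters are chosen in the order $\kappa,\eta,\delta,\rho,\ell,c,\gamma$, where $\rho$ is the length scale introduced next.

### 3.1 The Pockets

Choose $q\in C_c^\infty(\mathcal I)$ with $0\le q\le\mathcal R^{1/3}N^*$ and $\int q=1$. This is possible because $\mathcal R>1$. Define the scalar product
$$\mathfrak b(q_1,q_2)=\int_{\mathcal I}\frac{q_1q_2}{\sigma N^*}\,da.$$
Choose $\zeta_1,\dots,\zeta_n\in C_c^\infty(\{q>0\})$ with integral zero, $\mathfrak b$-orthogonal to $q$ and to each other, and with $\mathfrak b(\zeta_l,\zeta_l)=\mathfrak b(q,q)$. Set
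$$q_l^{\rm out}=q+\sqrt\eta\,\zeta_l,\qquad q_j^{\rm in}=q+\frac{\sqrt\eta}\kappa\sum_lM^0_{jl}\zeta_l .$$
For small $\eta$ these are probability densities bounded by $\mathcal R^{1/2}N^*$, and
$$\mathfrak b(q_j^{\rm in},q_l^{\rm out})=\mathfrak b(q,q)A_{jl}.\tag{7}$$

Assume $0\in\Omega$. Let $E_j$ be the closed ellipse with center $(0,j(2\rho+\frac32\ell))$, horizontal semi-axis $\rho^{\alpha_j}$ and vertical semi-axis $\rho$. Consecutive ellipses are at distance $\frac32\ell$, which exceeds the contact range.

Let $m_j^{\rm out}$ and $m_j^{\rm in}$ be the probability densities obtained from $(1-|x|^2)_+^3$ by affine rescaling to $E_j$ and to the concentric disc of radius $\rho$, respectively. With $\varkappa=\mathfrak b(q,q)\log(1/\rho)/(2\pi)$, prescribe the incidence profile of pocket $j$ as
$$J_j=\frac1{\varkappa\alpha_j}\Big(q_j^{\rm out}(a)\,m_j^{\rm out}(x)+\rho^{1/8}q_j^{\rm in}(a)\,m_j^{\rm in}(x)\Big).$$
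Define
$$v_j=KJ_j,\qquad\omega_j=\langle v_j,J_j\rangle,\qquad\psi_j=v_j/\omega_j,\qquad S_j=J_j/v_j,$$
with $S_j=0$ outside $\mathcal I\times E_j$. The function $v_j$ is positive on $E_j$ and vanishes on the other ellipses. Hence $\langle\psi_j,J_l\rangle=\mathbf 1_{j=l}$.

Most infections of a pocket occur in the long ellipse, whereas its growth rate is decided in the small disc. This separation lets us prescribe competition and prevalence independently.

**Lemma 3.1.** For fixed small $\rho$ and all small $\ell$, we have $S_j\le\mathcal R^{-1/4}N^*$. As first $\ell\to0$ and then $\rho\to0$,
$$\tilde A_{jl}:=\Big\langle\psi_jJ_j,\frac{\mathcal D^{-1}J_l}{N^*}\Big\rangle\to A_{jl},\qquad\frac{\alpha_j^2\omega_j}{\alpha_l^2\omega_l}\to1,\qquad\frac{\alpha_j\|J_j\|}{\alpha_l\|J_l\|}\to\frac{\|q_j^{\rm in}\|_{L^2}}{\|q_l^{\rm in}\|_{L^2}}.$$

*Proof.* Each spatial density has the form $m=\chi_+^3$ with $\chi$ quadratic. Jensen's inequality and the symmetry of $\lambda$ give $\lambda_\ell*m\ge(\chi-C\ell^2)_+^3$. Where $0\le\chi\le\ell^{3/2}$, we instead use $m\le\ell^{9/2}$ and $\lambda_\ell*m\ge\ell^3/C$. Together these show $m\le(1+o(1))\lambda_\ell*m$ uniformly as $\ell\to0$, which gives the bound on $S_j$.

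Put $m_j=\int J_j\,da$. As $\ell\to0$, we may replace $v_j$ by $\mathcal Rm_j$. Since
$$\|m_j^{\rm out}\|_{L^2}^2=O(\rho^{-3/2}),\qquad\rho^{1/4}\|m_j^{\rm in}\|_{L^2}^2=\text{const}\cdot\rho^{-7/4},$$
the discs dominate all quadratic expressions. This proves the last two limits. It also shows that $\psi_jJ_j$ is asymptotic in $L^1$ to $q_j^{\rm in}(a)$ times a probability density on the $j$th disc.

Near the origin and for bounded times, the Neumann heat kernel equals $(4\pi t)^{-1}e^{-|x-x'|^2/4t}+O(1)$. Insert this in Duhamel's formula and substitute $t=\int_{a'}^a\sigma$. For fixed $\hat q\in C_c^\infty(\mathcal I)$ and any probability density $m$ supported near the origin, we obtain there
$$\frac{\mathcal D^{-1}(\hat qm)(a,x)}{N^*(a)}=\frac{\hat q(a)}{2\pi\sigma(a)N^*(a)}\int\log\frac1{|x-x'|}\,m(x')\,dx'+O(1).$$
Here we used that $\hat q/(\sigma N^*)$ is Lipschitz and vanishes near $a=0$.

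For $m_l^{\rm in}$ and $m_l^{\rm out}$, the logarithmic potential is $O(\log(1/\rho))$ throughout, since both densities are $O(\rho^{-2})$. For $m_l^{\rm out}$ and $x$ in any of the discs, it equals $\alpha_l\log(1/\rho)+O(1)$. Indeed, $|x_1-x_1'|\le|x-x'|\le C\rho^{\alpha_l}$, and the marginal density of $x_1'$ is at most $C\rho^{-\alpha_l}$. Consequently $\tilde A_{jl}\to\mathfrak b(q_j^{\rm in},q_l^{\rm out})/\mathfrak b(q,q)$, which is $A_{jl}$ by (7). ∎

### 3.2 The Linearized Infection Equation

From now on $\rho$ and $\ell$ are fixed. Limits and $o(1)$ refer to $\gamma\to\infty$, and constants do not depend on $\gamma$.

**Lemma 3.2.** There are numbers $\theta_j(\gamma)\to1$ with the following property. Suppose that
$$S^\gamma=\sum_j\theta_jS_j+\gamma^{-2}(S'+o(1))\quad\text{in }L^2,\tag{8}$$
and let $\mathcal A=-\mathcal D-\gamma+\gamma S^\gamma K$. For large $\gamma$ there is a rank-$n$ projection $P_\gamma=\sum_jJ_j^\gamma\langle\psi_j^\gamma,\cdot\rangle$, commuting with $e^{t\mathcal A}$, such that $J_j^\gamma\to J_j$, $\psi_j^\gamma\to\psi_j$, and
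$$\gamma\langle\psi_j^\gamma,\mathcal AJ_l^\gamma\rangle\to\tilde L_{jl}:=\langle\psi_j,S'v_l\rangle,\qquad\|e^{t\mathcal A}(1-P_\gamma)\|\le Ce^{-\gamma t/C}.$$

*Proof.* *Step 1: the limit operator.* Put $\mathcal G_j=S_jK$ and $\mathcal G=\sum_j\mathcal G_j$. Then $\mathcal G_j\mathcal G_l=0$ for $j\ne l$, $\mathcal G_jJ_j=J_j$, and $\mathcal G_j^*\psi_j=\psi_j$.

The nonzero spectrum of $\mathcal G_j$, with multiplicities, is that of $\sqrt{S_j}K\sqrt{S_j}$ on $L^2(\{S_j>0\})$. This compact symmetric operator preserves positivity, and it is irreducible because $E_j$ is connected. It has the positive eigenfunction $\sqrt{S_j}\,v_j$, so its largest eigenvalue is one and is simple. Hence $e^{t(\mathcal G-1)}\to P:=\sum_jJ_j\langle\psi_j,\cdot\rangle$ in norm as $t\to\infty$.

*Step 2: the splitting.* The contractions $e^{-t\mathcal D/\gamma}$ and their adjoints converge strongly to the identity, locally uniformly in $t$. Also $S^\gamma K\to\mathcal G$ in norm, and $\mathcal G$ is compact. Thus every term of positive order in the Dyson series converges in norm, and for fixed $t$
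$$e^{t\mathcal A/\gamma}=e^{t(\mathcal G-1)}+e^{-t}\big(e^{-t\mathcal D/\gamma}-1\big)+o(1).$$
It follows that $\limsup_\gamma\|e^{t\mathcal A/\gamma}-P\|\to0$ as $t\to\infty$.

Fix a large $t_1$. For large $\gamma$, the spectrum of $e^{t_1\mathcal A/\gamma}$ near one has a Riesz projection $P_\gamma$ of rank $n$, and the operator has norm at most $\frac12$ on $\ker P_\gamma$. This gives the decay estimate. The projection belongs to the $n$ eigenvalues of largest modulus, so it is unchanged when $t_1$ is replaced by a multiple. Therefore $P_\gamma\to P$ in norm.

*Step 3: approximate null vectors.* Let $\mathcal J=\gamma(\gamma+\mathcal D)^{-1}$. As above, $\mathcal G_l\mathcal J\to\mathcal G_l$ in norm. Hence $\mathcal G_l\mathcal J$ has a simple real eigenvalue $1/\theta_l\to1$, with an eigenvector $\hat J_l\to J_l$ supported in $\mathcal I\times E_l$.

Put $w_l=\mathcal J\hat J_l$. Then $w_l\to J_l$ and $(\gamma+\mathcal D)w_l=\gamma\hat J_l=\gamma\theta_l\mathcal G_lw_l$. Test this equation with $e^{2\Xi}w_l$, where
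$$\Xi(x)=\sqrt{\gamma/(2\max\sigma)}\;\operatorname{dist}(x,E_l).$$
This gives $\|e^\Xi w_l\|\le2\|\hat J_l\|$. For $j\ne l$, the operator $\mathcal G_j$ only uses values at distance at least $\ell/2$ from $E_l$. Thus $\mathcal G_jw_l=O(e^{-\sqrt\gamma/C})$, and (8) yields $\gamma\mathcal Aw_l\to S'v_l$.

Set $J_l^\gamma=P_\gamma w_l$, and let $(\psi_j^\gamma)$ be the dual basis in the range of $P_\gamma^*$. The assertion follows from $\langle\psi_j^\gamma,\mathcal AJ_l^\gamma\rangle=\langle\psi_j^\gamma,\mathcal Aw_l\rangle$. ∎

### 3.3 The Programmes

For a time-independent $u$, the disease-free equilibrium is $(S^*,N^*-S^*,0,0)$, where
$$(\mathcal D+c+u)S^*=cN^*,\qquad S^*(0,\cdot)=N^*(0).$$
The stationary loss of susceptibles caused by the incidence $J_l$ is
$$D_l=(\mathcal D+c+u)^{-1}\big(J_l+c\,\mathcal D^{-1}J_l\big).$$

**Lemma 3.3.** For large $c$ and then large $\gamma$, there are programmes $u_1\le\dots\le u_k\le(1+\varepsilon)u_1$, with common centers and age classes, such that for $u=u_i$:

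1. $S^*$ has the form (8), and $CS^*\ge\gamma^{-6}+\sum_jS_j$. The matrix $\tilde L$ equals $L^{(i)}$, except that $\tilde L_{j+1,j}=L^{(i)}_{j,j+1}\,\omega_j/\omega_{j+1}$.
2. $\limsup_\gamma|\langle\psi_jv_{l'},D_l\rangle-\mathbf 1_{j=l'}\tilde A_{jl}|\le C/c$, with $C$ independent of $c$.

*Proof.* We prescribe the susceptible fraction and solve for the vaccination rate.

Both $v_j$ and $v_{j+1}$ are positive near the midpoint of the gap between $E_j$ and $E_{j+1}$. Choose a nonnegative $S_{j+1/2}\in C_c^\infty(\mathcal I\times\Omega)$, with spatial support near this point, such that $\langle\psi_j,S_{j+1/2}\,v_{j+1}\rangle=L^{(i)}_{j,j+1}$. This number does not depend on $i$.

Take $a_*>0$ such that all $S_j$ and $S_{j+1/2}$ vanish for $a\le2a_*$. Let $\vartheta(a)$ be smooth and nondecreasing, zero for $a\le a_*$ and one for $a\ge2a_*$. Let $\iota_j\in C_c^\infty(\Omega,[0,1])$ have disjoint supports and equal one on $E_j$. Set
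$$\chi_i=r_i+\sum_j\big(d_j-(\Pi_i)_{jj}\big)\iota_j,$$
$$s_i=\Big(\frac{\sum_j\theta_jS_j+\gamma^{-2}\sum_jS_{j+1/2}}{N^*}+\frac1{1+\gamma^6a}\Big)\exp\big(\gamma^{-2}\vartheta\chi_i\big).$$
Then $N^*s_i$ has the form (8), with $S'=\sum_jS_{j+1/2}+\chi_i\sum_jS_j$. Choose the constants $d_j$, which do not depend on $i$, so that $\tilde L_{jj}=L^{(i)}_{jj}$. Assertion 1 then holds for $N^*s_i$.

We have $s_i=1$ at $a=0$, and $s_i$ is independent of $x$ near $\partial\Omega$. Hence $N^*s_i$ is the disease-free profile for the continuous rate $u[s_i]$, where
$$s\,u[s]=c(1-s)+\sigma\Delta s-\partial_as.\tag{9}$$
For $a\le a_*$ the right-hand side equals $c(1-s)+\gamma^6s^2$. For $a\ge a_*$ we have $s\le\mathcal R^{-1/4}+o(1)$, and the derivatives of $s$ in (9) are bounded independently of $c$ and $\gamma$. Thus $s_iu[s_i]\ge1$ for large $c$ and $\gamma$.

Next write $s_{i+1}=s_ie^{-\varphi}$, where $\varphi=\gamma^{-2}\vartheta\,(\chi_i-\chi_{i+1})$ and $\chi_i-\chi_{i+1}\ge1$. Then
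$$s_i\big(u[s_{i+1}]-u[s_i]\big)=c(e^\varphi-1)-2\sigma\nabla s_i\cdot\nabla\varphi+s_i\big(\sigma|\nabla\varphi|^2-\sigma\Delta\varphi+\partial_a\varphi\big).$$
Since $\partial_a\varphi\ge0$, the right-hand side is at least $\gamma^{-2}\vartheta\,(c-C)\ge0$. For fixed $c$ it is also $O(\gamma^{-2})$. This proves the required inequalities between the rates.

For assertion 2, put $Z_l=\mathcal D^{-1}J_l$ and $s=s_i$. From (9),
$$(\mathcal D+c+u)(D_l-sZ_l)=(1-s)J_l+2\sigma\nabla s\cdot\nabla Z_l.$$
Since $u\ge0$, the energy estimate gives $\|D_l-sZ_l\|\le C/c$. Moreover $s\to\sum_jS_j/N^*$ in $L^2$, so $\langle\psi_jv_{l'},sZ_l\rangle\to\mathbf 1_{j=l'}\tilde A_{jl}$.

Finally, replace each $u[s_i]$ by its averages over the cells of a common product partition of $\mathcal I\times\Omega$. This gives programmes and preserves the inequalities between the rates. For each $\gamma$, take the partition so fine that $S^*$ and $D_l$ change by at most $\gamma^{-7}$ in the supremum norm. Both assertions remain valid. ∎

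## 4 Long-Term Behavior of the State Equation

Fix $u=u_i$ from Lemma 3.3, and let $0\le\phi_1,\phi_2\le\gamma^{-10}$.

### 4.1 An A Priori Bound

The next lemma makes the reduction global. Its proof uses the fact that individuals who have already been exposed are less likely to be available for infection.

**Lemma 4.1.** For large $\gamma$, every outbreak satisfies $0<\limsup_{t\to\infty}\|I(t)\|\le C\gamma^{-3}$.

*Proof.* *Step 1: positive eigenfunctions.* Apply Lemma 3.2 to $S^\pm=(1\pm2\gamma^{-3})S^*$, and call the resulting generators $\mathcal A^\pm$. The matrix $\tilde L$ is nonnegative and irreducible. Hence $\mathcal A^\pm$ has a simple, strictly dominant eigenvalue $\varrho^\pm\in(0,C/\gamma]$. Its left eigenvector $\psi^\pm$ can be normalized to converge to a combination of all the $\psi_j$ with positive coefficients.

Since the semigroup is positive, $\psi^\pm\ge0$. The identity
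$$\psi^\pm=\gamma(\varrho^\pm+\gamma+\mathcal D^*)^{-1}K(S^\pm\psi^\pm)$$
and the positivity of the heat kernel then give $0<\psi^\pm\le C$ almost everywhere.

*Step 2: persistence.* The birth rate converges to $N^*(0)$ in $L^2(\Omega)$. By the renewal equation the convergence is uniform, because the bound $\|e^{t\Delta}\|_{L^2\to L^\infty}\le Ct^{-1/2}$ is integrable near zero.

If $I(t)\to0$, then $\Lambda\to0$ uniformly, and comparison in the cooperative system for $(S,V)$ gives $S\ge S^-$ ultimately. The positive quantity $\langle\psi^-,I\rangle$ would then grow exponentially. This contradiction proves the lower bound.

*Step 3: a dissipation inequality.* Let $(\hat S,\hat V)$ solve the first two equations of (SVIR) with the given $\Lambda$, with $\phi_1=0$, and with births $N^*(0)$. Ultimately $\hat S\le S^*$, $S\le(1+\gamma^{-3})\hat S$ and $N\le2N^*$. By Lemma 3.3(1), also $\phi_1V+\phi_2R\le\gamma^{-3}S^*$. Hence
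$$S+\phi_1V+\phi_2R\le S^+-(S^*-\hat S).$$
Consequently $Z=\langle\psi^+,I\rangle$ satisfies
$$\dot Z\le\varrho^+Z-\langle\psi^+\Lambda,S^*-\hat S\rangle.\tag{10}$$

We also have $0\le I(t+1)\le e^{\mathcal A^+}I(t)$, and $e^{\mathcal A^+}\to P$ in norm. Since $I$ and the $\psi_j$ are nonnegative, $\|I(t+1)\|\le CZ(t)+o(1)\|I(t)\|$. With $\bar Z=\limsup Z$, which is finite because $I\le N$, we conclude that $\limsup\|I\|\le C\bar Z$. In particular $\bar Z>0$.

Choose a late time $t_0$ with $Z(t_0)\ge\bar Z/2$, and let $\mathcal W=[t_0-\gamma,t_0]$. By (10), $\bar Z/C\le Z\le2\bar Z$ on $\mathcal W$. Since $K(S^*\psi^+)-\psi^+\to0$ in $L^2$, we have on $\mathcal W$
$$\langle\psi^+\Lambda,S^*\rangle=\gamma\langle K(S^*\psi^+),I\rangle\ge\gamma\bar Z/C.$$
Put $\hat\Lambda=\mathbf 1_{\mathcal W}\,\Lambda\psi^+/\|\psi^+\|_\infty$, so that $0\le\hat\Lambda\le\Lambda$. Integrating the last inequality and (10) over $\mathcal W$ gives
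$$\iiint\hat\Lambda S^*\ge\frac{\gamma^2\bar Z}C,\qquad\iiint\hat\Lambda(S^*-\hat S)\le C\bar Z.\tag{11}$$

*Step 4: a lower bound for the dissipation.* Consider an individual born at a uniformly distributed place and at a uniformly distributed time in $[t_0-\gamma-a_{\max},t_0]$. It follows the reflected diffusion generated by $\sigma(a)\Delta$ and switches between the states S and V at rates $u$ and $c$, starting in S. It dies at rate $\mu$, or at age $a_{\max}$.

The total mass of these births is $\mathfrak m=N^*(0)|\Omega|(\gamma+a_{\max})$. On $\mathcal W$, the density of the individual in state S is $S^*/\mathfrak m$. By the Feynman–Kac formula, $\hat S/\mathfrak m$ is the same density weighted by $e^{-U}$, where $U$ is the integral of $\Lambda$ over the time spent in state S so far.

Let $\hat U\le U$ be the corresponding integral of $\hat\Lambda$, with final value $\hat U_\infty$. Put $\Psi(y)=y-1+e^{-y}$. Jensen's inequality gives
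$$\iiint\hat\Lambda(S^*-\hat S)\ge\mathfrak m\,\mathbb E\int(1-e^{-\hat U})\,d\hat U=\mathfrak m\,\mathbb E\,\Psi(\hat U_\infty)\ge\mathfrak m\,\Psi\Big(\frac1{\mathfrak m}\iiint\hat\Lambda S^*\Big).$$
Since $\Psi(y)\ge\min(y,y^2)/3$ and $\mathfrak m$ is of order $\gamma$, (11) implies
$$\min(\gamma^2\bar Z,\gamma^3\bar Z^2)\le C\bar Z.$$
For large $\gamma$ this forces $\bar Z\le C\gamma^{-3}$. ∎

### 4.2 The Nonlinear Equation

*Proof of Theorem 1.3.* *Step 1: rescaling.* Put $W=S+V$ and introduce
$$\tilde I=\gamma^3I,\qquad\mathbf v=\gamma^2(N-N^*,\,W-N^*,\,S-S^*).$$
Let $\mathcal T$ generate the linear system
$$(\partial_t+\mathcal D)\mathbf v_1=0,\qquad(\partial_t+\mathcal D)\mathbf v_2=0,\qquad(\partial_t+\mathcal D+c+u)\mathbf v_3=c\,\mathbf v_2$$
on $\{\iint\mathfrak v\,\mathbf v_1=0\}$, where all three components equal $\int\beta\mathbf v_1\,da$ at $a=0$.

The first component decays exponentially. Along a characteristic, the $L^2(\Omega)$ norm of $\mathbf v_2$ does not increase, and that of $\mathbf v_3$ grows at rate at most $c\|\mathbf v_2\|_{L^2(\Omega)}$. Characteristics have length at most $a_{\max}$. Hence $e^{t\mathcal T}$ is exponentially stable, uniformly in $u\ge0$.

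With $\mathcal A$ formed from $S^*$, the model becomes
$$\begin{aligned}\partial_t\tilde I&=\mathcal A\tilde I+\gamma^{-1}\mathbf v_3K\tilde I+\gamma(\phi_1V+\phi_2R)K\tilde I,\\ \partial_t\mathbf v&=\mathcal T\mathbf v-(0,\,S+\phi_1V,\,S)\,K\tilde I.\end{aligned}$$
By Lemma 4.1 and variation of constants, $(\tilde I,\mathbf v)$ is ultimately bounded along every outbreak, by a constant independent of $\gamma$ and of the outbreak.

*Step 2: reduction.* Set
$$\mathbf v^l=\mathcal T^{-1}\big((0,1,1)S^*KJ_l^\gamma\big)=-(0,\mathcal D^{-1}J_l,D_l)+o(1),$$
$$z_j=\langle\psi_j^\gamma,\tilde I\rangle,\qquad p=\Big((1-P_\gamma)\tilde I,\ \mathbf v-\sum_lz_l\mathbf v^l\Big).$$
By Lemma 3.2, the equations take the form
$$\dot z=\gamma^{-1}F_\gamma(z,p),\qquad\dot p=\mathcal T'p+\gamma^{-1}F'_\gamma(z,p).$$
The operator $\mathcal T'$ is triangular. Its diagonal entries are $\mathcal A|_{\ker P_\gamma}$ and $\mathcal T$, and its off-diagonal entry $-(0,1,1)S^*K$ is uniformly bounded. So it is exponentially stable, uniformly in $\gamma$. The maps $F_\gamma,F_\gamma'$ are quadratic polynomials that vanish at the origin and have uniformly bounded coefficients. Up to coefficients that tend to zero,
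$$F_\gamma(z,0)_j=(\tilde Lz)_j-\sum_{l,l'}\langle\psi_jv_{l'},D_l\rangle\,z_lz_{l'}.\tag{12}$$

Cut off $F_\gamma$ and $F_\gamma'$ outside a large ball, whose radius is independent of $\gamma$, and apply Lemma 2.2 with $\nu=1/\gamma$. The reduced field is $\gamma^{-1}\tilde G$, where $\tilde G=F_\gamma(\cdot,h(\cdot))$, $h(0)=0$ and $\|h\|_{C^1}=O(1/\gamma)$.

By (4), $L^{(i)}_{j+1,j}=L^{(i)}_{j,j+1}\,\alpha_{j+1}^2/\alpha_j^2$. Lemmas 3.1 and 3.3 therefore show that the coefficients in (12) are arbitrarily close to those of $G^{(i)}$, once $\rho,\ell,c,\gamma$ have been chosen in this order. Thus $\tilde G$ satisfies (5) where the cutoff is inactive. Because of the weight in (5), the cutoff radius affects only the choice of $\gamma$.

Theorem 2.4 provides $g_i$ and $\Theta_0$. Let $\Theta$ be the composition of $\Theta_0$ with the graph map of $h$, written in the original variables. This gives the first sentence of Definition 1.2(1), and also Definition 1.2(3).

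*Step 3: every outbreak.* By Step 1, the cutoff is ultimately inactive along an outbreak. So the outbreak converges exponentially to a solution $(\bar z,h(\bar z))$. By Lemma 4.1, $\bar z\not\equiv0$. Since $\tilde I\ge0$, $\psi_j\ge0$ and $\psi_j^\gamma\to\psi_j$, we ultimately have $\bar z_j\ge-\sqrt\delta$ when $\gamma$ is large. Theorem 2.4(2) now gives Definition 1.2(2). It also shows that ultimately
$$\gamma^3I=\sum_jz_jJ_j+o(1)\quad\text{in }L^2,\qquad|z-r_i\mathbf e_i|\le C\kappa .$$

The numbers $\alpha_j\|J_j\|_{L^1}$ are all equal. By Lemma 3.1, the ratios of the numbers $\alpha_j\|J_j\|$ are arbitrarily close to one for small $\eta$, $\rho$ and $\ell$. At the $i$th leader, $r_i/\alpha_j$ is a fixed multiple of $b_i$. For small $\kappa$, this proves assertion 2 of the theorem.

*Step 4: positivity of complete orbits.* For $z$ in a fixed compact neighborhood of $\mathcal C$ in the open orthant, consider the initial data
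$$I=\gamma^{-3}\sum_jz_jJ_j,\qquad S=S^*-I,\qquad V=N^*-S^*,\qquad R=0.$$
They lie in $\mathcal H_1$, and they are nonnegative by Lemma 3.3(1). Their first coordinate is $z+o(1)$, and their $p$-coordinate is uniformly bounded. By Lemma 2.2, their asymptotic phase is a continuous function of $z$ that is uniformly $o(1)$-close to the identity. By Brouwer's theorem, its image contains $\mathcal C$.

Let $\bar z$ be a complete orbit in $\Theta_0(Q)$. It lies in $\mathcal C$. For every $t>0$, the point $\bar z(-t)$ is therefore the phase of one of these initial states. By (2), and since the cutoff radius is large, the corresponding solution never meets the cutoff. It is thus a nonnegative solution of (SVIR).

At time $t$ this solution is within $Ce^{-\omega t}$ of $(\bar z(0),h(\bar z(0)))$. Letting $t\to\infty$ shows that the latter state is nonnegative. Its infectious component is nonzero because $\bar z(0)\ne0$. This completes Definition 1.2(1) and the proof. ∎

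**Remark 4.2.** The space variable is essential. Omit it, and let $\phi_1=\phi_2=0$. At an endemic equilibrium $\Lambda$ is then a positive constant, and
$$\int_0^a\frac S{N^*}=\frac{\mathbb E\,[1-e^{-\Lambda T_a}]}\Lambda,$$
where $T_a$ is the time that the two-state vaccination process spends in S before age $a$. This expression decreases strictly in $\Lambda$. By coupling, it does not increase with $u$. After an integration by parts, the equilibrium condition sets a positively weighted integral of these expressions equal to one. Hence there is at most one endemic equilibrium, and its prevalence $\Lambda/(\gamma\mathcal R)$ does not increase with $u$.

## Conclusions

Under Assumption 1.1, with short-range contacts, fast waning, short infections and nearly perfect protection, constant vaccination by centers and age classes can impose any inward dynamics, up to a small $C^1$ error, on all outbreaks. Along an increasing sequence of almost identical programmes, the ratios of the long-term prevalences can be prescribed as well. An infinite-horizon theory for this model class can therefore not assume that a constant control has a unique or stable endemic state, or that the long-term infection cost decreases with the control.

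Our programmes require a large control bound and are not claimed to be optimal. For fixed $\ell$ and $c$, prevalence is of order $\gamma^{-3}$, and the generated dynamics evolves on a time scale of order $\gamma$. It remains open how large the adverse response can be for moderate parameters, and whether receding horizon feedback can stabilize the regimes constructed here.
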